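\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dK}{\mathsf{d}_K}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Statistical Robustness of $\epsilon$-Stationary Kernel Learning Estimators:
the Optimal Constant, Uniformly in the Number of Outputs, Is $\exp(\Theta(\epsilon^{-2}))$}
\author{Claude}
\date{Autonomous unpublished manuscript}

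\begin{document}
\maketitle

\begin{abstract}
Zhang, Xu and Sun \cite{ZXS24} showed that, under a strong regularity condition, the law of a stationary solution of a nonconvex kernel learning problem is Lipschitz continuous in the data distribution under the Kantorovich metric. We determine how large the Lipschitz constant must be when no such condition is imposed. We consider unconstrained kernel learning with $n$ outputs, a bounded Lipschitz feature map, and a nonnegative cost that has a Lipschitz gradient and is bounded at the origin. We allow every estimator, randomized and computationally unrestricted, that returns an $\epsilon$-stationary point with probability at least $2/3$. In the worst case over the cost and over $n$, the best constant is $\exp(\Theta(\epsilon^{-2}))$. More precisely, there is a cost with $n=\exp(O(\epsilon^{-2}))$ for which every such estimator moves by a constant distance, with constant probability, under some data perturbation of size $\exp(-\Omega(\epsilon^{-2}))$. Hence no method improves on the exponential sensitivity bound of gradient descent, apart from the constant in the exponent. For a given $n$, the constant $O(\sqrt n\,\epsilon^{-6})$ is attainable, and the power of $n$ cannot be lowered in any bound that is polynomial in $1/\epsilon$.
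\end{abstract}

\section{Introduction}

A learning problem is a stochastic program in which the distribution $P$ of the input-output pair is known only through a sample. Because of rounding, measurement error or drift, the recorded sample usually comes from a slightly different distribution $Q$. Statistical robustness, which goes back to Hampel \cite{Ham71}, asks that the law of the estimator change little when $P$ is replaced by $Q$. For kernel methods with convex costs this is well understood, see Steinwart and Christmann \cite{StC08}, Hable and Christmann \cite{HaC11} and Eckstein et al.~\cite{EIT22}. Guo and Xu \cite{GuX21} introduced the quantitative form
\begin{equation}\label{eq:intro}
\dK\big(\text{law of the estimator under }P,\ \text{law of the estimator under }Q\big)\le L\,\dK(P,Q),
\end{equation}
where $\dK$ is the Kantorovich metric. Guo et al.~\cite{GXZ23} obtained bounds of this kind for the optimal value of empirical risk minimization in a reproducing kernel Hilbert space (RKHS).

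When the cost is not convex, the object that can be computed is a stationary point. Zhang, Xu and Sun \cite[Section 4]{ZXS24} proved (\ref{eq:intro}) for stationary solutions of the regularized problem with one output. They assume a continuous branch of solutions that is strongly regular at every admissible distribution. Their constant comes from a covering argument and is not explicit, and they name the relaxation of strong regularity as a desirable next step.

This leads to a basic question: if only the smoothness of the cost is known, how robust can a stationary point be? Gradient descent gives one answer. It reaches gradient norm $\epsilon$ in $O(\epsilon^{-2})$ steps and each step at most doubles an error, so $L\le\exp(O(\epsilon^{-2}))$. One may suspect that the exponential is a defect of the algorithm, since an estimator is free to choose among all $\epsilon$-stationary points, and to choose at random.

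The existing literature does not decide the matter. Hardt et al.~\cite{HRS16} analyze the same compounding of errors for stochastic gradient descent, and Attia and Koren \cite{AtK21} prove exponential instability of Nesterov's method. Both concern particular algorithms. Lower bounds for whole classes of algorithms are known for convex optimization (Ahn et al.~\cite{Ahn22}), combinatorial approximation \cite{KuY22,FlY24,YoZ26}, statistical estimation (Chakraborty et al.~\cite{CLB26}) and stable local optima of spin glasses (Huang and Sellke \cite{HuS25}). None of them treats first-order stationarity of nonconvex functions. To our knowledge, no lower bound on $L$ that is superpolynomial in $1/\epsilon$ and valid for all estimators was known.

We answer the question for unconstrained kernel learning with $n$ outputs. This model contains unconstrained smooth stochastic programming in $\R^n$, which is the case of a single input point. There are three contributions.

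First, we prove that the exponential is unavoidable when $n$ is unrestricted. For a suitable cost with $n=\exp(O(\epsilon^{-2}))$, every estimator of an $\epsilon$-stationary point reacts macroscopically to some perturbation of size $\exp(-\Omega(\epsilon^{-2}))$ (Theorem~\ref{thm:main}). The estimator may know the distribution exactly and use unlimited computation.

Second, we identify the role of $n$ (Theorem~\ref{thm:dim}). A noisy gradient method has $L=O(\sqrt n\,\epsilon^{-6})$, although the RKHS may be infinite dimensional. Conversely, for each $\delta>0$, small $\epsilon$ and large $n$, the worst-case constant is at least of order $\min\{n^{1/2-\delta},\exp(\kappa_\delta\epsilon^{-2})\}$. In particular, exponentially many outputs are necessary in the first result, and the phenomenon does not occur for $n=1$.

Third, we derive exponential lower bounds, again for exponentially many outputs, in three related settings (Corollary~\ref{cor}): perturbation of a single observation, costs with a Lipschitz Hessian, and regularized estimators that do at least as well as the zero function.

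The lower bound has three ingredients.
\begin{itemize}
\item We build a circuit of polynomial kernel feature maps whose input can move only exponentially slowly while its output moves in small steps. This holds even if many gates are wrong and the set of wrong gates changes in time. The recursion is modelled on the pebbling graphs of Paul, Tarjan and Celoni \cite{PTC77}.
\item We build a smooth function all of whose approximate stationary points, including saddle points, are nearly correct states of the circuit. Carmon et al.~\cite{CDHS20} activate coordinates one after another to prove oracle lower bounds. Fearnley et al.~\cite{FGHS24} encode circuits in stationary points using geometrically decreasing weights, which would make $\epsilon$ exponentially small here. We avoid that loss by a periodic clock variable.
\item We handle randomization by running a reversible Markov chain through couplings of the output laws. The inequality used is of Blakley--Roy type \cite{BlR65}, and Huang and Sellke \cite{HuS25} use it similarly against stable algorithms.
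\end{itemize}
The upper bounds use standard techniques. Gaussian process noise in an RKHS and noisy gradient descent come from differential privacy \cite{HRW13,SSTT20}.

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:quant} states the main theorems and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:single} gives the consequences, and Section~\ref{sec:concl} lists what remains open.

\section{Problem statement and preliminaries}\label{sec:problem}

\subsection{The empirical risk minimization model}

Let $X$ be a Borel subset of a Euclidean space and let $Z=X\times\R^n$, with $\|(x,y)\|=\|x\|+\|y\|$. Let $k$ be a kernel on $X$ with RKHS $\HH_k$, and write $k_x=k(\cdot,x)$. The hypothesis space is the Hilbert space $\HH=\HH_k^n$ of functions $f:X\to\R^n$. Given a cost $c:Z\times\R^n\to\R$ and a sample $z^i=(x^i,y^i)$, $i=1,\dots,N$, we consider
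\[
\min_{f\in\HH}\ R_N(f):=\frac1N\sum_{i=1}^N c(z^i,f(x^i)).
\]
We write $\nabla c$ for the gradient in the second argument.

\begin{assumption}\label{ass}
The kernel and the cost satisfy the following.
\begin{itemize}
\item[{\rm (K)}] $\|k_x\|\le1$ and $\|k_x-k_{x'}\|\le\|x-x'\|$ for all $x,x'$, and $\|k_{x_0}\|=1$ for some $x_0\in X$.
\item[{\rm (C1)}] $c$ is continuous and nonnegative, and $c(z,0)\le1$ for all $z$.
\item[{\rm (C2)}] $\|\nabla c(z,u)-\nabla c(z',u')\|\le\|z-z'\|+\|u-u'\|$ for all $z,z',u,u'$.
\end{itemize}
\end{assumption}

The Gaussian kernel $e^{-\|x-x'\|^2/2}$ satisfies (K). Throughout we fix an arbitrary kernel satisfying (K), so that $\HH$ is separable. Conditions (C1) and (C2) are the usual normalization in smooth nonconvex optimization, together with Lipschitz dependence on the data. They imply $\|\nabla c(z,0)\|^2\le2c(z,0)$, and hence $\|\nabla c(z,u)\|\le\sqrt2+\|u\|$. Moreover $R_N\ge0$, $R_N(0)\le1$, and the gradient
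\begin{equation}\label{eq:grad}
\nabla R_N(f)=G(f):=\frac1N\sum_{i=1}^N k_{x^i}\nabla c(z^i,f(x^i))
\end{equation}
is $1$-Lipschitz. Note that $G(f)\in\HH$ makes sense for any function $f:X\to\R^n$.

\begin{definition}[$\epsilon$-stationary estimator]
An estimator is a Markov kernel $A$ from $Z^N$ to $\HH$. It may depend on $c$, $k$, $N$ and $\epsilon$. It is $\epsilon$-stationary if, for every sample, its output $f$ satisfies $\|\nabla R_N(f)\|\le\epsilon$ with probability at least $2/3$.
\end{definition}

\subsection{Data perturbation}

For probability measures on a separable normed space, let $\dK(\mu,\mu')\in[0,\infty]$ be the infimum of $\E\|U-U'\|$ over all couplings $(U,U')$ of $\mu$ and $\mu'$. Let $A_P$ be the law of the output of $A$ when the sample has law $P^{\otimes N}$.

\begin{definition}[Robustness constant]
The robustness constant $L(A)$ is the least $L\in[0,\infty]$ such that $\dK(A_P,A_Q)\le L\,\dK(P,Q)$ for all $P,Q$ with finite first moments. We put
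\[
L(\epsilon,n):=\sup_{c,\,N}\ \inf\{L(A):A\text{ is $\epsilon$-stationary}\},
\]
where the supremum is over all sample sizes and all costs satisfying {\rm (C1)} and {\rm (C2)}.
\end{definition}

Below, $C$ and $\kappa$ denote positive absolute constants whose values may change from line to line.

\section{Quantitative statistical robustness}\label{sec:quant}

\begin{theorem}[Exponential sensitivity of every estimator]\label{thm:main}
There are absolute constants $\kappa,C>0$ such that, for every $\epsilon\in(0,\kappa]$ and $n\ge\exp(C\epsilon^{-2})$, there is an infinitely differentiable cost satisfying {\rm (C1)} and {\rm (C2)} with the following property. For every $N$ and every $\epsilon$-stationary estimator $A$, there are Dirac measures $P,Q$ on $Z$ with
\[
\dK(P,Q)\le\exp(-\kappa\epsilon^{-2})
\]
such that every coupling $(f,f')$ of $A_P$ and $A_Q$ satisfies
\[
\Prob\big(\|f-f'\|>1/60\big)\ge1/6 .
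\]
\end{theorem}

\begin{theorem}[Dependence on the number of outputs]\label{thm:dim}
The following assertions hold.
\begin{itemize}
\item[(i)] For all $\epsilon\in(0,1]$ and $n\ge1$,
\[
L(\epsilon,n)\le\min\big\{C\sqrt n\,\epsilon^{-6},\ \exp(C\epsilon^{-2})\big\}.
\]
\item[(ii)] For every $\delta\in(0,1/2)$ there is $\kappa_\delta>0$ such that, for $\epsilon\in(0,\kappa_\delta]$ and $n\ge1/\kappa_\delta$,
\[
L(\epsilon,n)\ge\kappa_\delta\min\big\{n^{1/2-\delta},\ \exp(\kappa_\delta\epsilon^{-2})\big\}.
\]
\end{itemize}
In particular, $\sup_nL(\epsilon,n)=\exp(\Theta(\epsilon^{-2}))$ as $\epsilon\downarrow0$.
\end{theorem}

Some comments are in order. Theorem~\ref{thm:main} uses only Dirac measures, for which the empirical and expected risks coincide. The obstruction is therefore not a lack of data, and it applies equally to estimators that aim at stationarity of the expected risk. Since the theorem covers every coupling, it covers two runs with the same random seed. By Strassen's theorem it also gives a constant lower bound in the Prokhorov metric. Finally, it forces an exponential constant in any H\"older version of (\ref{eq:intro}) with a fixed exponent.

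We prove Theorem~\ref{thm:dim}(i) here and the lower bounds in Section~\ref{sec:lower}.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:dim}(i).}
Let $T=\lceil9\epsilon^{-2}\rceil$ and $\eta\in\{0,(nT)^{-1/2}\}$. Let $\gamma_0,\dots,\gamma_{T-1}$ be independent $\R^n$-valued centered Gaussian processes on $X$ whose coordinates are independent with covariance $k$. Set
\[
f_0=0,\qquad \tilde f_t=f_t+\eta\gamma_t,\qquad f_{t+1}=f_t-G(\tilde f_t),
\]
and return $f_t$ for $t$ uniform on $\{0,\dots,T-1\}$. Only the values of $\gamma_t$ at the sample points are used.

\underline{Step 1} (stationarity). The error $b_t=G(\tilde f_t)-G(f_t)$ satisfies $\E\|b_t\|^2\le n\eta^2\le1/T$. Smoothness gives
\[
R_N(f_{t+1})\le R_N(f_t)-\tfrac12\|G(f_t)\|^2+\tfrac12\|b_t\|^2 .
\]
Hence $\sum_{t<T}\E\|G(f_t)\|^2\le3$, and the estimator is $\epsilon$-stationary by Markov's inequality. By Cauchy--Schwarz we also have $\E\|f_t\|^2\le8T$.

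Now fix a second sample $(z'^i)$, with operator $G'$ as in (\ref{eq:grad}), and put $\varrho=N^{-1}\sum_i\|z^i-z'^i\|$. It suffices to bound the Kantorovich distance between the two output laws by $L\varrho$, since we can then draw the pairs $(z^i,z'^i)$ independently from a coupling of $P$ and $Q$. For any function $f:X\to\R^n$, (K) and (C2) give
\begin{equation}\label{eq:GG}
\|G(f)-G'(f)\|\le\frac1N\sum_{i=1}^N\Big[\big(3+\|f(x^i)\|\big)\|z^i-z'^i\|+\|f(x^i)-f(x'^i)\|\Big].
\end{equation}
For $f\in\HH$ the right side is at most $(3+2\|f\|)\varrho$.

\underline{Step 2} ($\eta=0$). The iterates of the two runs satisfy $\|f_{t+1}-f'_{t+1}\|\le2\|f_t-f'_t\|+C\sqrt T\varrho$. Thus $L(A)\le C2^T\sqrt T\le\exp(C\epsilon^{-2})$.

\underline{Step 3} ($\eta=(nT)^{-1/2}$). If $\varrho>1/T$, the distance between the output laws is at most $2\sqrt{8T}\le CT^{3/2}\varrho$. So assume $\varrho\le1/T$.

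Record the values of $\tilde f_0,\dots,\tilde f_{T-1}$ at all the points $x^i,x'^i$, and let $\nu,\nu'$ be the laws of this record in the two runs. Regard $f_t=-\sum_{j<t}G(\tilde f_j)$ and $f'_t=-\sum_{j<t}G'(\tilde f_j)$ as functions of the record. By (\ref{eq:GG}), Step 1 and Minkowski's inequality,
\[
\E_\nu\|f_t-f'_t\|^2\le CT^3\varrho^2,\qquad\text{and hence}\qquad \E_\nu\|f'_t\|^2\le CT .
\]
Given the past, the next entry of the record is Gaussian in both runs, with the same covariance and with means $f_t$ and $f'_t$. Shifting $\eta\gamma_t$ by $f\in\HH$ costs at most $\|f\|^2/(2\eta^2)$ in relative entropy. The chain rule therefore gives $\mathrm{KL}(\nu\|\nu')\le CnT^5\varrho^2$.

Let $\psi:\HH\to\R$ be $1$-Lipschitz with $\psi(0)=0$. By Cauchy--Schwarz and the inequality $\int(\sqrt{d\nu}-\sqrt{d\nu'})^2\le\mathrm{KL}(\nu\|\nu')$,
\begin{align*}
|\E_\nu\psi(f_t)-\E_{\nu'}\psi(f'_t)|
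&\le\E_\nu\|f_t-f'_t\|+\big(2\E_\nu\|f'_t\|^2+2\E_{\nu'}\|f'_t\|^2\big)^{1/2}\,\mathrm{KL}(\nu\|\nu')^{1/2}\\
&\le C\sqrt n\,T^3\varrho .
\end{align*}
Averaging over $t$ and using Kantorovich--Rubinstein duality gives $L(A)\le C\sqrt n\,\epsilon^{-6}$.
\eop

\section{All data perturbation: the lower bound}\label{sec:lower}

In this section $M\ge2$ is an integer and $r=1/(30M)$.

\subsection{A circuit whose input moves slowly}

For a vector $\xi$ of any dimension let $\sigma(\xi)=(1,\xi)/\sqrt{1+\|\xi\|^2}$. This map into the unit sphere is $1$-Lipschitz, and its derivatives of each order are bounded independently of the dimension. Moreover,
\begin{equation}\label{eq:sigma}
\|\xi-\xi'\|\le5\,\|\sigma(\xi)-\sigma(\xi')\|\qquad\text{if }\|\xi\|,\|\xi'\|\le2 .
\end{equation}
Indeed, writing $\sigma(\xi)=(a,b)$ and $\sigma(\xi')=(a',b')$, we have $\xi-\xi'=\big(b-b'+(a'-a)\xi'\big)/a$ with $a\ge5^{-1/2}$.

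The gates of the circuit are compressed feature maps of a polynomial kernel. They are supplied by the next lemma, which is proved in the appendix.

\begin{lemma}\label{lem:feature}
For every $m\ge1$ there are $m'\le Cm\log M$ and a smooth map $\phi:\R^m\to\R^{m'}$ such that $\|\phi\|\le1$, the derivatives of $\phi$ of orders $1,2,3$ are bounded in operator norm by a constant depending only on $M$, and
\[
\|\sigma(\xi)-\sigma(\xi')\|>r\quad\Longrightarrow\quad\|\phi(\xi)-\phi(\xi')\|\ge1 .
\]
\end{lemma}

We define directed acyclic graphs $\G_q$ recursively. Each has one input vertex. The other vertices are called gates, each gate $v$ has a weight $\omega_v$, and one gate is the output.
\begin{itemize}
\item $\G_0$ has a single gate of weight $1$, whose parent is the input.
\item For $q\ge1$, $\G_q$ consists of
\begin{itemize}
\item an entry gate $i$ of weight $2^q$, whose parent is the input;
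\item a copy $\G'$ of $\G_{q-1}$, with input $i$ and output $o'$;
\item a copy $\G''$ of $\G_{q-1}$, with input $o'$ and output $o''$;
\item the output gate $o$ of weight $2^q$, whose parents are $i$ and $o''$.
\end{itemize}
\end{itemize}
Thus $\G_q$ has $2^q$ gates of weight $1$ and $2^{q-j+1}$ gates of weight $2^j$ for $1\le j\le q$. This makes $3\cdot2^q-2$ gates in all. Summing over the gates,
\begin{equation}\label{eq:S}
2^q\le S:=\sum_v\omega_v^{3/4}\le12\cdot2^q,\qquad \sum_v\omega_v=(2q+1)2^q\le2S^2 .
\end{equation}
Give the input of the whole graph the weight $\omega_\inp=2^q$. Every vertex has at most two parents and at most two children, and $\omega_p\ge\omega_v/2$ whenever $p$ is a parent of $v$.

A \emph{state} $\xi$ assigns a vector $\xi_\inp\in\R^d$ to the input and a vector $\xi_v$ to each gate. For a gate $v$ put
\[
\Phi_v(\xi)=2^{-1/2}\big(\phi(\xi_p)\big)_{p\text{ parent of }v},\qquad e_v=\xi_v-\Phi_v(\xi).
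\]
Here $\phi$ is the map of Lemma~\ref{lem:feature} in the appropriate dimension, and $\xi_v$ has the dimension of $\Phi_v$. Note that $\|\Phi_v\|\le1$. The dimension of a gate is at most $B:=C\log M$ times the largest dimension of a parent, and we may assume $B\ge2$. The total dimension of the gates is therefore less than $dB^{3\cdot2^q}$.

Call a gate \emph{correct} if $\|e_v\|\le1/10$. Let $V(\xi)$ be the total weight of the gates that are not correct. For a sequence of states $\xi^0,\xi^1,\dots$ and a vertex $v$, write
\[
\Delta_v(s,t)=\|\sigma(\xi^s_v)-\sigma(\xi^t_v)\| .
\]
If $v$ is correct at times $s$ and $t$, and $p$ is a parent of $v$, then
\begin{equation}\label{eq:expand}
\Delta_p(s,t)>r\quad\Longrightarrow\quad\Delta_v(s,t)>1/10=3Mr .
\end{equation}
Indeed, Lemma~\ref{lem:feature} gives $\|\xi_v^s-\xi_v^t\|\ge2^{-1/2}-1/5>1/2$, and (\ref{eq:sigma}) applies.

\begin{proposition}\label{prop:slow}
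Let $q\ge1$. Let $\xi^0,\dots,\xi^m$ be states of $\G_q$ with $V(\xi^s)\le2^{q-2}$ and $\Delta_o(s-1,s)\le r$ for all $s$. If $m<M^{2^{q-1}}$, then $\Delta_\inp(0,m)\le r$.
\end{proposition}

A simple chain of gates would not have this property, because one incorrect gate travelling down the chain rewrites it quickly. The proof shows that in $\G_q$ each unit of incorrect weight saves at most a factor $M^2$ in time.

\medskip
\noindent\textbf{Proof.}
For an interval of times $J=\{s,\dots,t\}$, put $\Delta_v(J)=\Delta_v(s,t)$ and $V(J)=\min_{j\in J}V(\xi^j)$. Call intervals non-overlapping if they share at most endpoints. We prove the following claim for all $q\ge0$ by induction.

\smallskip
\emph{Claim. Suppose that states $\xi^0,\dots,\xi^m$ of $\G_q$ satisfy
{\rm (a)} $V(\xi^s)<2^q$ for all $s$,
{\rm (b)} $\Delta_o(s-1,s)\le r$ for all $s$, and
{\rm (c)} $\Delta_\inp(0,m)>r$.
Then there are non-overlapping intervals $J$, each with $\Delta_o(J)>r$, such that}
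\begin{equation}\label{eq:kraft}
\sum_JM^{2V(J)}\ge M^{2^q}.
\end{equation}

\underline{Step 1} ($q=0$). The only gate is always correct, so $\Delta_o(0,m)>3Mr$ by (\ref{eq:expand}). Starting from time $0$, repeatedly cut off the shortest interval with $\Delta_o>r$. By (b), each of these intervals has $\Delta_o\le2r$, and the remainder has $\Delta_o\le r$. If there are $j$ of them, then $(2j+1)r>3Mr$. Hence $j\ge M$.

\underline{Step 2} ($q\ge1$, removal of heavy times). By (a), the gates $i$ and $o$ are always correct. By (c) and (\ref{eq:expand}), $\Delta_i(0,m)>6r$ and $\Delta_o(0,m)>6r$.

Call a time $s$ \emph{heavy} if $V(\xi^s)\ge2^{q-1}$, and \emph{light} otherwise. If some interval of heavy times has $\Delta_o>r$, then this interval alone satisfies (\ref{eq:kraft}). Assume there is no such interval. Then light times exist. Let $s_0$ be the first and $s_1$ the last of them. By (b),
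\[
\Delta_o(0,s_0)\le2r,\qquad\Delta_o(s_1,m)\le2r,\qquad\Delta_o(s,t)\le3r\ \text{ for consecutive light times }s,t .
\]
Apply the contrapositive of (\ref{eq:expand}) at $o$. For the parent $i$ it gives $\Delta_i(0,s_0)\le r$ and $\Delta_i(s_1,m)\le r$, so
\[
\Delta_i(s_0,s_1)>r .
\]
For the parent $o''$ it gives $\Delta_{o''}(s,t)\le r$ for consecutive light times.

At light times all gates of weight $2^{q-1}$ are correct. The vertex $o'$ is joined to $o''$ directly if $q=1$, and through the entry gate of $\G''$ if $q\ge2$. The same contrapositive therefore gives $\Delta_{o'}(s,t)\le r$ for consecutive light times.

\underline{Step 3} (the two copies). Let $V'$ and $V''$ be the incorrect weights within $\G'$ and $\G''$. By Step 2, $\G'$ satisfies (a)--(c) along the subsequence of light times. This gives non-overlapping intervals $J'$ of that subsequence with
\[
\Delta_{o'}(J')>r,\qquad\sum_{J'}M^{2V'(J')}\ge M^{2^{q-1}} .
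\]
On each $J'$ the copy $\G''$ satisfies (a)--(c). This gives non-overlapping intervals $J''\subset J'$ with
\[
\Delta_{o''}(J'')>r,\qquad\sum_{J''\subset J'}M^{2V''(J'')}\ge M^{2^{q-1}} .
\]
Let $J$ be the interval of the original sequence that has the same endpoints as $J''$. These intervals do not overlap, and $\Delta_o(J)>r$ by (\ref{eq:expand}). At every light time in $J$ we have $V\ge V'(J')+V''(J'')$. At a heavy time $V$ is larger than at any light time. Hence $V(J)\ge V'(J')+V''(J'')$. Summing first over $J''$ and then over $J'$ yields (\ref{eq:kraft}) and proves the claim.

Now suppose that the hypotheses of the proposition hold and $\Delta_\inp(0,m)>r$. The sum in (\ref{eq:kraft}) has at most $m$ terms, each at most $M^{2^{q-1}}$. So $m\ge M^{2^{q-1}}$, a contradiction.
\eop

\subsection{First order optimality condition}

We next construct a function whose approximate stationary points satisfy $V\le2^{q-2}$. The plain penalty $\sum_v\omega_v\|e_v\|^2$ does not serve, because the children of an incorrect gate can hold it in place. We therefore let a clock variable $\tau$ switch the penalties on one at a time, and then switch them all off together. In the first phase the current gate has no active children, so the clock cannot stop. In the second phase it can stop only if the total penalty is small. The clock is periodic, so there is no last position at which it could stop.

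Fix a smooth function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$ and $\theta'>0$ on $(0,1)$. Since $\theta\ge0$ and $\theta''$ is bounded, $\theta'\le C_1\sqrt\theta$ for some constant $C_1$. Let $C_2=\max\theta'/\min_{[1/3,2/3]}\theta'$. Choose absolute constants $a,\epsilon_0>0$ with
\[
a=\frac1{28800\,C_2},\qquad\epsilon_0+4C_1\sqrt{\epsilon_0}<a .
\]
Put
\[
h(s)=\int_0^s\big(1-\theta(t-9)\big)dt,\qquad g(s)=\int_0^s\theta(t-1)\,dt .
\]
Order the gates so that parents precede children. In this order, divide $[0,S]$ into consecutive intervals $I_v=[\tau_v,\tau_v+\omega_v^{3/4}]$. For $\tau\in[0,2S]$ define
\[
w_v(\tau)=\theta\Big(\frac{\tau-\tau_v}{\omega_v^{3/4}}\Big)-\theta\Big(\frac\tau S-1\Big),\qquad
W(\tau)=a(2S-\tau)+2aS\,\theta\Big(\frac{3\tau}S-4\Big).
\]
These functions are nonnegative and extend to smooth $2S$-periodic functions on $\R$.

We use the coordinates $u_v=\sqrt{\omega_v}\,\xi_v$, for the input as well as for the gates. Write $u=(\tau,(u_v)_{v\text{ gate}})$ and define
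\begin{equation}\label{eq:F}
F(u_\inp,u)=W(\tau)+\sum_{v\text{ gate}}\omega_v\Big[w_v(\tau)\,h(\|e_v\|^2)+g(\|\xi_v\|^2)\Big].
\end{equation}
The dimension of $u$ is at most $dB^{3\cdot2^q}$.

\begin{proposition}\label{prop:F}
The function $F$ is smooth, and the following assertions hold.
\begin{itemize}
\item[(i)] $F\ge0$ and $F(u_\inp,0)\le2^q$.
\item[(ii)] The derivatives of $F$ of orders $2$ and $3$, taken jointly in $(u_\inp,u)$, are bounded in operator norm by a constant $\Lambda\ge1$ depending only on $M$.
\item[(iii)] If $\|\nabla_uF(u_\inp,u)\|\le\epsilon_0$, then $V(\xi)\le2^{q-2}$.
\end{itemize}
\end{proposition}

\noindent\textbf{Proof.}
Part (i). All terms are nonnegative, and $F(u_\inp,0)=W(0)=2aS\le2^q$ by (\ref{eq:S}).

Part (ii). The function $e\mapsto h(\|e\|^2)$ is radial, smooth and constant outside a fixed ball. By Lemma~\ref{lem:feature}, the derivatives of $h(\|e_v\|^2)$ of orders $0$ to $3$, with respect to $\xi_v$ and the parents' values, are bounded by a constant depending only on $M$. The derivatives of $g(\|\cdot\|^2)$ and of $W$ of orders $2$ and $3$ are bounded by absolute constants.

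Fix a point with $\tau\in[0,2S]$. Put $\ell_v=\omega_v^{3/4}$ if $\tau$ is interior to $I_v$, put $\ell_v=S$ if $\tau\in(S,2S)$, and put $\ell_v=\infty$ otherwise. Then $|w_v^{(j)}(\tau)|\le C\ell_v^{-j}$ for $j=1,2,3$. Also $\sum_v\omega_v/\ell_v^2\le2$, by (\ref{eq:S}) and the disjointness of the interiors of the $I_v$. For a unit direction $(\dot u_\inp,\dot\tau,(\dot u_v))$ let
\[
\alpha_v^2=\|\dot u_v\|^2+\sum_{p\text{ parent of }v}\|\dot u_p\|^2+\dot\tau^2\,\omega_v/\ell_v^2 .
\]
Each vertex has at most two children, so $\sum_v\alpha_v^2\le3$. Since $\omega_p\ge\omega_v/2$, the $j$-th directional derivative of the $v$-th term of (\ref{eq:F}) is bounded in absolute value by
\[
C_M\,\omega_v\big(\alpha_v/\sqrt{\omega_v}\big)^j\le C_M\,\alpha_v^j\qquad(j=2,3),
\]
where $C_M$ depends only on $M$. Summing over $v$ and polarizing proves (ii).

Part (iii). By periodicity we may assume $\tau\in[0,2S]$.

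\underline{Step 1}. We show that $\tau\notin[0,S]$. Suppose $\tau\in I_v$. The children of $v$ come later in the order, so their factors $w(\tau)$ vanish. Therefore
\[
\nabla_{u_v}F=2\sqrt{\omega_v}\,\Big[w_v\,h'(\|e_v\|^2)\,e_v+g'(\|\xi_v\|^2)\,\xi_v\Big].
\]
Since $\|\Phi_v\|\le1$, we have $\langle e_v,\xi_v\rangle\ge0$ whenever $\|\xi_v\|\ge1$. If $\|\xi_v\|\ge2$, pairing with $\xi_v$ gives $\|\nabla_{u_v}F\|\ge4>\epsilon_0$. Hence $\|\xi_v\|<2$ and $\|e_v\|<3$, so that $h(\|e_v\|^2)=\|e_v\|^2$ and $h'(\|e_v\|^2)=1$.

The factor $g'(\|\xi_v\|^2)$ is nonnegative and vanishes for $\|\xi_v\|\le1$. Pairing with $e_v$ therefore gives
\[
w_v\|e_v\|\le\frac{\epsilon_0}{2\sqrt{\omega_v}} .
\]
On $I_v$ the factors of all other gates have zero derivative, $W'=-a$, and $w_v'\le C_1\omega_v^{-3/4}\sqrt{w_v}$. Thus
\[
\partial_\tau F\le-a+C_1\omega_v^{1/4}\big(w_v\|e_v\|\big)^{1/2}\|e_v\|^{3/2}\le-a+4C_1\sqrt{\epsilon_0}<-\epsilon_0 ,
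\]
which contradicts the hypothesis.

\underline{Step 2}. So $\tau\in(S,2S]$. With $E=\sum_v\omega_vh(\|e_v\|^2)$, we have
\[
\partial_\tau F=-a+6a\,\theta'\Big(\frac{3\tau}S-4\Big)-\frac ES\,\theta'\Big(\frac\tau S-1\Big).
\]
Since $\partial_\tau F\ge-\epsilon_0>-a$, it follows that
\[
6a\,\theta'\Big(\frac{3\tau}S-4\Big)>\frac ES\,\theta'\Big(\frac\tau S-1\Big)\ge0 .
\]
This forces $\tau/S-1\in(1/3,2/3)$, and then $E\le6aC_2S$. An incorrect gate contributes at least $\omega_v/100$ to $E$. Hence $V\le100E\le7200\,aC_2\,2^q=2^{q-2}$.
\eop

\subsection{Randomized estimators}

Let $n\ge dB^{3\cdot2^q}$ and $\beta>0$. Define the cost
\begin{equation}\label{eq:cost}
c\big((x,y),u\big)=2^{-q}F(y/\beta,\,u/\beta),
\end{equation}
where surplus coordinates of $y,u\in\R^n$ are ignored. Put $\rho=\beta2^{q/2}$.

\begin{proposition}\label{prop:walk}
Let $q\ge1$, let $d$ be a power of two with $d<M^{2^{q-1}}$, and let $\epsilon\beta2^q\le\epsilon_0$. For every $N$ and every $\epsilon$-stationary estimator $A$ for the cost (\ref{eq:cost}), there are Dirac measures $P,Q$ with $\dK(P,Q)=2\rho/\sqrt d$ such that every coupling $(f,f')$ of $A_P$ and $A_Q$ satisfies
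\[
\Prob\big(\|f-f'\|>r\rho\big)\ge1/6 .
\]
In particular, $L(A)\ge r\sqrt d/12$.
\end{proposition}

\noindent\textbf{Proof.}
For $b\in\{\pm d^{-1/2}\}^d$, let $P_b$ be the Dirac measure at $(x_0,\rho b)$ and let $\mu_b=A_{P_b}$. If $b$ and $b'$ are neighbors in this cube, then $\dK(P_b,P_{b'})=2\rho/\sqrt d$.

A pair $(b,f)$ with $f\in\HH$ determines a state of $\G_q$ through $u_\inp=\rho b/\beta$ and $u=f(x_0)/\beta$. In this state $\xi_\inp=b$. Call the pair \emph{good} if $V\le2^{q-2}$. Since $\|k_{x_0}\|=1$, a sample from $P_b$ has
\[
\|\nabla R_N(f)\|=\frac{\|\nabla_uF\|}{\beta2^q}.
\]
By Proposition~\ref{prop:F}(iii), $(b,f)$ is good with probability at least $2/3$ when $f$ has law $\mu_b$.

Suppose the conclusion fails. Then each edge $\{b,b'\}$ of the cube has a coupling $\pi_{b,b'}$ of $\mu_b$ and $\mu_{b'}$ under which $\Prob(\|f-f'\|>r\rho)<1/6$. We take $\pi_{b',b}$ to be the transpose of $\pi_{b,b'}$.

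\underline{Step 1} (a reversible chain). Draw $b$ uniformly, then a uniform neighbor $b'$, then $(f,f')$ from $\pi_{b,b'}$. The pair $U_0=(b,f)$, $U_1=(b',f')$ is exchangeable. It therefore extends to a stationary reversible Markov chain $U_s=(b_s,f_s)$.

All the couplings $\pi_{b,\cdot}$ have first marginal $\mu_b$, so the flipped coordinate is independent of $U_0$. Consequently $(b_s)$ is a simple random walk on the cube.

Call a step of the chain \emph{small} if both of its endpoints are good and $\|f_{s-1}-f_s\|\le r\rho$. This condition is symmetric in the endpoints. Let $p_m$ be the probability that the first $m$ steps are small. Then
\[
p_1>1-\tfrac13-\tfrac13-\tfrac16=\tfrac16 .
\]
Let $H_m(U)$ be the conditional probability of the same event given $U_0=U$. Given $U_m$, the past and the future are independent and, by reversibility, have the same law. Thus
\[
p_{2m}=\E\,H_m(U_m)^2\ge p_m^2 .
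\]
Since $d$ is a power of two, $p_d>6^{-d}$.

\underline{Step 2} (small steps confine the walk). The value $\xi_o$ is a block of coordinates of $f(x_0)/\rho$. Hence a small step has $\Delta_o\le\|f_{s-1}-f_s\|/\rho\le r$.

Suppose the first $d$ steps are small. Proposition~\ref{prop:slow}, applied to each initial segment, gives $\|\sigma(b_s)-\sigma(b_0)\|\le r$ for all $s\le d$. Now $\|\sigma(b_s)-\sigma(b_0)\|^2$ equals $2/d$ times the Hamming distance between $b_s$ and $b_0$. So the walk stays within Hamming distance $r^2d/2\le d/7200$ of $b_0$.

For this to happen, at least $d/3$ of the $d$ steps must move towards $b_0$. From a point within that distance, a step moves towards $b_0$ with conditional probability at most $1/7200$. A union bound over the set of such steps gives
\[
p_d\le2^d\,7200^{-d/3}<6^{-d}.
\]
This contradicts Step 1. The last assertion follows from $\dK(A_P,A_Q)\ge r\rho/6$.
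\eop

\subsection{Proofs of the lower bounds}

Take $\beta=(\Lambda2^{-q})^{1/2}$, so that $\rho=\sqrt\Lambda$. By Proposition~\ref{prop:F}, the cost (\ref{eq:cost}) satisfies (C1), and its joint Hessian has norm at most $2^{-q}\Lambda/\beta^2=1$. So it also satisfies (C2). The condition $\epsilon\beta2^q\le\epsilon_0$ becomes
\begin{equation}\label{eq:q}
2^q\le\frac{\epsilon_0^2}{\Lambda\epsilon^2}.
\end{equation}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Let $M=2$, so that $r=1/60$ and $B,\Lambda$ are absolute constants. Let $q$ be the largest integer satisfying (\ref{eq:q}). For small $\epsilon$ we have $q\ge2$, and $2^q$ is of order $\epsilon^{-2}$. Put $d=2^{2^{q-1}-1}$. Then, for small $\epsilon$,
\[
dB^{3\cdot2^q}\le\exp(C\epsilon^{-2}),\qquad 2\rho/\sqrt d\le\exp(-\kappa\epsilon^{-2}),\qquad r\rho\ge1/60 .
\]
The theorem follows from Proposition~\ref{prop:walk}.
\eop

\noindent\textbf{Proof of Theorem~\ref{thm:dim}(ii).}
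Since $B=C\log M$, we can choose $M=M(\delta)$ with $B^6\le M^\delta$. Let $d$ be the largest power of two not exceeding
\[
\min\Big\{n^{1/(1+2\delta)},\ M^{\epsilon_0^2/(4\Lambda\epsilon^2)}\Big\}.
\]
If $\kappa_\delta$ is small enough, then $d\ge M$. Let $q$ be the least integer with $d<M^{2^{q-1}}$. Then $q\ge2$ and $M^{2^{q-2}}\le d$. The latter inequality implies (\ref{eq:q}), and it also gives
\[
dB^{3\cdot2^q}\le d\,M^{\delta2^{q-1}}\le d^{1+2\delta}\le n .
\]
Proposition~\ref{prop:walk} yields $L(\epsilon,n)\ge r\sqrt d/12$. Since $1/(2+4\delta)\ge1/2-\delta$, the assertion follows.
\eop

\section{Single data perturbation and other consequences}\label{sec:single}

The paper \cite{ZXS24} also considers the perturbation of one observation. In addition, it works with a regularized risk and, in the nonconvex case, with a Lipschitz second derivative. The next result addresses these features.

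\begin{corollary}\label{cor}
There are absolute constants $\kappa,C>0$ for which the following assertions hold. In each of them the cost satisfies {\rm (C1)} and {\rm (C2)} and does not depend on $N$.
\begin{itemize}
\item[(i)] In the setting of Theorem~\ref{thm:main}, every $\epsilon$-stationary estimator admits two samples that differ in one observation, by at most $\exp(-\kappa\epsilon^{-2})$, and whose output laws are at Kantorovich distance at least $1/(360N)$.
\item[(ii)] Let $\epsilon\in(0,\kappa]$ and $n\ge\exp(C\epsilon^{-3/2})$. There is a cost whose joint third derivative has norm at most $1$ and for which every $\epsilon$-stationary estimator has $L(A)\ge\exp(\kappa\epsilon^{-3/2})$.
\item[(iii)] Let $\lambda>0$ and $\epsilon\ge0$ satisfy $\epsilon^2+\lambda\le\kappa$, and let $n\ge\exp(C/(\epsilon^2+\lambda))$. There is a cost for which
\[
L(A)\ge\exp\big(\kappa/(\epsilon^2+\lambda)\big)
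\]
for every estimator $A$ whose output, for every sample and with probability at least $2/3$, satisfies
\[
\|\nabla R_N(f)+2\lambda f\|\le\epsilon\qquad\text{and}\qquad R_N(f)+\lambda\|f\|^2\le R_N(0).
\]
\end{itemize}
\end{corollary}

For comparison with (iii), suppose the cost is convex. Then strong monotonicity and (\ref{eq:GG}) show that the regularized minimizer has $L(A)\le(3+2\lambda^{-1/2})/(2\lambda)$ for every $n$. So, uniformly in $n$, dropping convexity turns a constant polynomial in $1/\lambda$ into one that is at least exponential.

\medskip
\noindent\textbf{Proof.}
Part (i). The Dirac measures of Theorem~\ref{thm:main} produce two constant samples whose output laws are at distance at least $1/360$. Change one sample into the other one observation at a time, and use the triangle inequality.

Part (ii). Take $M=2$ and $\beta=(\Lambda2^{-q})^{1/3}$ in (\ref{eq:cost}). If $2^q\ge\Lambda$, the second and third derivatives of the cost are bounded by $\beta\le1$ and by $1$, respectively. The condition $\epsilon\beta2^q\le\epsilon_0$ now reads $2^q\le(\epsilon_0/\epsilon)^{3/2}\Lambda^{-1/2}$. Apply Proposition~\ref{prop:walk} with the largest such $q$ and with $d=2^{2^{q-1}-1}$.

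Part (iii). The second condition gives $\lambda\|f\|^2\le1$. The first then gives $\|\nabla R_N(f)\|\le\epsilon+2\sqrt\lambda$. Apply Theorem~\ref{thm:main} with this tolerance.
\eop

\section{Concluding remarks}\label{sec:concl}

For unconstrained problems satisfying Assumption~\ref{ass}, the best robustness constant of an $\epsilon$-stationary estimator is $\exp(\Theta(\epsilon^{-2}))$ in the worst case over costs and numbers of outputs. A subexponential guarantee must therefore depend on the number of outputs, or use a structural condition such as convexity or a quantitative form of strong regularity.

Three questions are not settled here. First, the cost (\ref{eq:cost}) is periodic in one direction and hence not coercive. We do not know whether the lower bound persists for arbitrary stationary points of coercive costs, or over bounded feasible sets. Corollary~\ref{cor}(iii) needs its condition on the value of the risk. Second, the bounds of Theorem~\ref{thm:dim} leave a factor $n^\delta$ and a power of $\epsilon$ undetermined. Third, for costs with a Lipschitz Hessian we only place the logarithm of the optimal constant between the orders $\epsilon^{-3/2}$ and $\epsilon^{-2}$.

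\appendix
\section{Proof of Lemma~\ref{lem:feature}}

We use two classical results.
\begin{itemize}
\item The Johnson--Lindenstrauss lemma \cite{JoL84}: for any $K\ge2$ points of a Euclidean space, there is a linear map into dimension at most $C\log K$ that multiplies each pairwise distance by a factor in $[0.9,1.1]$.
\item Banach's theorem \cite{Ban38}: the norm of a symmetric multilinear form on a Hilbert space equals the supremum of the absolute value of the associated homogeneous polynomial on the unit sphere.
\end{itemize}

Choose an odd integer $D$ with $8/r^2\le D\le10/r^2$. If $s,s'$ are unit vectors in $\R^{m+1}$ with $\|s-s'\|>r$, then $\langle s,s'\rangle^D\le(1-r^2/2)^D\le e^{-4}<0.02$. Hence
\[
\|s^{\otimes D}-s'^{\otimes D}\|\ge1.4 .
\]
Take a $1/(100D)$-net of the unit sphere with at most $(300D)^{m+1}$ points. Apply the Johnson--Lindenstrauss lemma to the origin and the $D$-th tensor powers of the net points. This gives a linear map $\Gamma$ into $\R^{m'}$ with $m'\le Cm\log M$.

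Put $\Pi(s)=\Gamma(s^{\otimes D})$ and $\zeta=\sup_{\|s\|=1}\|\Pi(s)\|$. Apply Banach's theorem to $\langle e,\Pi\rangle$ for unit vectors $e$. It shows that the $j$-th derivative of $\Pi$ has norm at most $D^j\zeta$ on the unit ball. Comparing with the net gives $\zeta\le1.1+\zeta/100$, so $\zeta<1.12$.

The map $s\mapsto s^{\otimes D}$ is $D$-Lipschitz on the unit ball. Passing to nearest net points, unit vectors with $\|s-s'\|>r$ therefore satisfy
\[
\|\Pi(s)-\Pi(s')\|\ge0.9\,(1.4-0.02)-2\cdot0.0112>1.12 .
\]
The map $\phi=(\Pi\circ\sigma)/1.12$ has all the required properties.
\eop

\end{document}
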